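# Estimating $\mathbb T$-Stochastic Graphs with Arbitrary Trees

Claude

*Autonomous unpublished manuscript*

> **Summary:** In a $\mathbb T$-Stochastic Graph, the expected number of edges between two nodes decays exponentially in their distance on a latent tree. The model allows any tree, but existing guarantees for estimating it require large, well-separated blocks. We give a polynomial-time algorithm that needs no assumption on the tree. From one graph with $n$ nodes and average expected degree $\Delta$, it returns a weighted tree whose expected adjacency matrix has relative $\ell_1$ error $O(\Delta^{-1/2}\log^{5.5}n)$. This rate is minimax optimal up to the logarithmic factor, and the lower bound already holds for a star. The result covers every Hierarchical Random Graph of Clauset, Moore and Newman, and it extends to misspecified models. The fitted tree approximately contains the strong splits of the true tree at every depth. For an arbitrary network, the same algorithm approximates the cut distance to the nearest hierarchy.

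## 1 Introduction

A hierarchy is most useful when a network has many communities, of many sizes, nested many levels deep. This is also the setting in which the least is known about estimating one.

Fang and Rohe (2023) introduced $\mathbb T$-Stochastic Graphs, in which $\mathbb EA_{ij}=\exp(-d(i,j))$ for an additive distance $d$ on an unrestricted tree $\mathbb T$. When negative weights are allowed, the class contains the Hierarchical Random Graphs of Clauset et al. (2008), which were originally fitted by Markov chain Monte Carlo. The estimator of Fang and Rohe fits a blockmodel and then joins the blocks. Their consistency theorem assumes average degree at least of order $\log^{11.1}n$, a known number $k$ of blocks, and a fixed tree on those blocks. A binary tree with $n$ leaves has $k\ge n/2$, and they study this case only by simulation (their Appendix E). They also ask how well a tree represents a given network, and propose an informal check (their Section 5.1).

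Other guarantees for hierarchical networks likewise rest on recoverable blocks (Cohen-Addad et al., 2019; Lei et al., 2020; Li et al., 2022; Dreveton et al., 2023). Under their assumptions they give sharper conclusions than ours, including exact recovery. Generic low-rank estimation does not remove those assumptions. Learning a general probability matrix of rank $r$ in $\ell_1$ takes order $nr$ edges (Jain and Orlitsky, 2020), and here $r$ can be $n$.

Arbitrary trees can be learned from other kinds of data, such as independent characters at the leaves (Cryan et al., 2001) or uniformly sampled quartets (Arvanitakis et al., 2026). They can also be fitted to a complete table of distances (Cohen-Addad et al., 2021). A sparse graph supplies none of these: almost every plug-in distance $-\log A_{ij}$ is infinite.

We estimate the hierarchy without estimating blocks. The algorithm, `graft`, first denoises the adjacency matrix with one semidefinite program and then rounds the result to a tree. To our knowledge, it is the first polynomial-time estimator shown to be consistent over all trees in sparse graphs, even within the model of Clauset et al. We prove that `graft`

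1. estimates every $\mathbb T$-Stochastic Graph at the minimax rate, up to logarithmic factors, and satisfies an oracle inequality when the model is wrong (Theorems 3.2 and 3.3),
2. approximately recovers the splits of $\mathbb T$ that carry enough signal (Theorem 4.1), and
3. measures how far any network is from all hierarchies (Theorem 4.2).

## 2 $\mathbb T$-Stochastic Graphs with arbitrary trees

Throughout, $n\ge4$ and $C$ denotes an absolute constant that may change from line to line. For a matrix $Z$, we write $Z_{S,O}$ for a submatrix and $Z(S,O)$ for the sum of its entries. The entrywise product is $\circ$. We use the norms
$$\|Z\|_1=\sum_{i,j}|Z_{ij}|,\qquad \|Z\|_\square=\max_{S,O}|Z(S,O)|.$$

**Definition 1.** For a finite set $X$, let $\mathcal T(X)$ be the set of matrices with zero diagonal and
$$P_{ij}=\exp(-d(i,j)),\qquad i\ne j,$$
where $d(i,j)$ is the sum of the edge weights along the path from $i$ to $j$ in a tree with leaf set $X$. The weights are arbitrary real numbers. Write $\mathcal T_n=\mathcal T(\{1,\dots,n\})$.

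Inserting edges of weight zero and suppressing nodes of degree two do not change $P$. We therefore take every internal node to have degree three. Deleting an edge partitions the leaves into two sets, called a **split**.

**Remark 2.1.** With real weights, $\mathcal T_n$ is the class that Fang and Rohe characterize by Hierarchical Stochastic Equivalence. It contains their default class, which has nonnegative internal weights. Its closure contains every Hierarchical Random Graph, assortative or not (their Section 3.6 and Appendix B).

We use four elementary properties.

**(P1)** The class is closed under restriction to a subset of the leaves. It is also closed under rescaling $P_{ij}\mapsto s_is_jP_{ij}$ with $s_i>0$, which changes only the pendant weights.

**(P2)** Any three positive numbers are the off-diagonal entries of a model on three leaves.

**(P3)** If $S|O$ is a split, then $P_{S,O}$ has rank one. Some split has $|S|,|O|\ge|X|/3$. For $|X|\ge3$, take a node whose three branches each hold at most half of the leaves, and cut off the largest branch.

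**(P4)** Let $X=S\sqcup O$, $a\in S$, $b'\in O$ and $f>0$. Let $Q^1\in\mathcal T(S\cup\{b'\})$ and $Q^2\in\mathcal T(O\cup\{a\})$. Define a symmetric matrix $Q$ to equal $Q^1$ on $S\times S$ and $Q^2$ on $O\times O$, with
$$Q_{ij}=Q^1_{ib'}Q^2_{aj}/f,\qquad i\in S,\ j\in O. \tag{1}$$
Then $Q\in\mathcal T(X)$. Its tree is obtained by merging the pendant edge of $b'$ in the first tree with that of $a$ in the second. The merged edge gets the sum of their weights plus $\log f$.

## 3 Estimating the hierarchy without blocks

### 3.1 `graft`: denoising followed by rounding

**Algorithm 1: `graft`**

*Input:* an adjacency matrix $A$.
*Output:* a weighted tree $\widehat{\mathbb T}$ and its matrix $\widehat\Lambda\in\mathcal T_n$.

1. Denoising: $M\leftarrow$ `PhaseSDP`$(A)$.
2. Rounding: $(\widehat{\mathbb T},\widehat\Lambda)\leftarrow$ `SplitFit`$(\{1,\dots,n\},1,M)$.

The algorithm has no tuning parameters. It is randomized and runs in expected polynomial time. All expectations below include its internal randomness.

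### 3.2 `PhaseSDP`: denoising with complex powers

For a complex matrix $Y$, let $\gamma(Y)$ be the minimum of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over all factorizations $Y_{ij}=\langle u_i,v_j\rangle$. This is the max norm, and its dual is
$$\gamma^*(Z)=\max\Big\{\Big|\sum_{i,j}Z_{ij}Y_{ij}\Big|:\gamma(Y)\le1\Big\}.$$
Both norms have semidefinite representations and are invariant under complex conjugation. They satisfy
$$\gamma^*(Z)\le\|Z\|_1,\qquad \gamma^*(Z\circ Y)\le\gamma(Y)\gamma^*(Z),\qquad \|Z\|_\square\le\gamma^*(Z)\le C\|Z\|_\square. \tag{2}$$
The last inequality is Grothendieck's (see Pisier, 2012). Its use for sparse networks follows Guédon and Vershynin (2016).

Applying (P3) recursively divides any $P\in\mathcal T_n$ into at most $L=\lceil\log_{3/2}n\rceil$ layers of disjoint rank-one blocks. Hazan et al. (2012) use a similar recursion for triangular matrices. The layers imply that the entrywise power $(P_{ij}^{\mathrm i\omega})_{i\ne j}$ has max norm at most $L$, however large the real frequency $\omega$ is. High frequencies detect small relative errors in $P_{ij}$, and Fourier analysis combines them into a bound on the $\ell_1$ error. To obtain a convex program, we give each pair a probability distribution over candidate values.

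Let $K=\lceil 8n^6\log n\rceil$. For integers $|k|\le K$ and $1\le|t|\le2K$, put
$$q_k=\exp(k/n^6),\qquad \chi_t(k)=\exp\Big(\frac{2\pi\mathrm i\,tk}{4K+1}\Big).$$

**Algorithm 2: `PhaseSDP`**

1. For probability distributions $\mu_{ij}$ on $\{-K,\dots,K\}$, one for each ordered pair $i\ne j$, define the zero-diagonal matrices
$$Y^t_{ij}=\sum_k\mu_{ij}(k)\chi_t(k),\qquad R^t_{ij}=\sum_k\mu_{ij}(k)(q_k-A_{ij})\chi_t(k).$$
2. Minimize $\Phi(\mu)=\sum_t\gamma^*(R^t)/|t|$ subject to $\gamma(Y^t)\le L$ for all $t$.
3. Return $M_{ij}=\frac12\sum_k\big(\mu_{ij}(k)+\mu_{ji}(k)\big)q_k$ for $i\ne j$.

This is a semidefinite program of polynomial size. Solving it to additive accuracy one in the objective and the norm constraints changes only constants, so we treat the solution as exact. The off-diagonal entries of $M$ lie in $[n^{-9},n^9]$. Appendix A proves the following bound.

**Proposition 3.1.** *Let $P\in\mathcal T_n$ have entries at most $n^4$. There are matrices $F^t$, depending only on $P$, with $|F^t_{ij}|\le1$ and $\gamma(F^t)\le L$, such that for every input $A$,*
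$$\|M-P\|_1\le 2L\sum_t\frac{\gamma^*\big((A-P)\circ F^t\big)}{|t|}+C\log^2n.$$

### 3.3 `SplitFit`: rounding a matrix to a tree

The matrix $M$ is close to a hierarchy but need not be one. `SplitFit` finds a balanced partition whose cross block is nearly rank one. It fits each side together with one representative of the other side, and joins the two trees by (P4). This is an approximate version of the split decomposition of Cunningham (1982).

Let $N$ be a symmetric matrix on $X$ with zero diagonal and positive entries elsewhere. For a partition $X=S\sqcup O$, define
$$\delta(S)=\min_{u,v\ge0}\|N_{S,O}-uv^T\|_1,\qquad \delta^*(N)=\min_{|S|,|O|\ge|X|/3}\delta(S).$$
Note that $\delta(S)=\delta(O)$.

**Lemma 3.1.** *If $4\le|X|\le n$, one can find in expected polynomial time a partition with $|S|,|O|\ge\max(2,|X|/12)$ and $\delta(S)\le C\sqrt{\log n}\,\delta^*(N)$.*

For a given partition, denote the column sums, the total and the normalized columns of the cross block by
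$$y_j=N(S,j),\qquad f=\sum_{j\in O}y_j,\qquad x^j=N_{S,j}/y_j\qquad(j\in O).$$
Each $x^j$ is a probability distribution on $S$.

**Algorithm 3: `SplitFit`$(X,b,N)$**

*Input:* a leaf set $X$, a root leaf $b\in X$ and a matrix $N$.
*Output:* a matrix $Q\in\mathcal T(X)$ with $Q(X,b)=N(X,b)$, and its tree.

1. If $|X|=3$, return $N$.
2. Find $S,O$ by Lemma 3.1, named so that $b\in O$.
3. Choose the representatives $b'$ and $a$.
   - *Heavy root*, $y_b\ge f/2$: draw $b'\in O$ with probabilities $y_j/f$, and set $x=x^b$.
   - *Light root*, $y_b<f/2$: draw $b'\in O\setminus\{b\}$ with probabilities $y_j/(f-y_b)$, and set $x=x^{b'}$.

   Then draw $a\in S$ from $x$.
4. Let $N^1$ be the restriction of $N$ to $S\cup\{b'\}$, with row and column $b'$ multiplied by $f/y_{b'}$. Let $N^2$ be the restriction to $O\cup\{a\}$, with row and column $a$ multiplied by $1/x_a$.
5. Compute $Q^1=$ `SplitFit`$(S\cup\{b'\},b',N^1)$ and $Q^2=$ `SplitFit`$(O\cup\{a\},b,N^2)$.
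6. Join $Q^1$ and $Q^2$ by (1). Rescale row and column $b$ so that $Q(X,b)=N(X,b)$.

The difficulty is that an error in the cross block can be inherited by both recursive calls. Doubling the error at each level would cost a power of $n$. Step 3 is designed so that, when the root is kept, an entropy-weighted error is divided between the two calls by the chain rule. Appendix B proves Lemma 3.1 and the next theorem.

**Theorem 3.1.** *Let $M$ be symmetric with zero diagonal and positive off-diagonal entries, any two of which have ratio at most $\Gamma$. Then `SplitFit` returns $Q\in\mathcal T_n$ with*
$$\mathbb E\|Q-M\|_1\le C\log^{2.5}(n)\,\log(n\Gamma)\inf_{P\in\mathcal T_n}\|M-P\|_1 .$$

### 3.4 Statistical guarantee of `graft`

**Assumption 1.** The matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent, with $\mathbb EA_{ij}=\lambda_{ij}\in[0,n]$ and $\operatorname{Var}(A_{ij})\le\lambda_{ij}$.

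Bernoulli and Poisson edges satisfy the variance condition. Write $\Lambda=(\lambda_{ij})$, and let $\Delta=\|\Lambda\|_1/n$ be the average expected degree. The next two theorems are proved in Appendix C.

**Theorem 3.2.** *Under Assumption 1, the output of `graft` satisfies*
$$\mathbb E\|\widehat\Lambda-\Lambda\|_1\le C\log^{5.5}n\,\Big(\inf_{P\in\mathcal T_n}\|\Lambda-P\|_1+n\sqrt\Delta+1\Big).$$
*In particular, if $\Lambda$ lies in the closure of $\mathcal T_n$ and $\Delta\ge1$, then*
$$\frac{\mathbb E\|\widehat\Lambda-\Lambda\|_1}{\|\Lambda\|_1}\le\frac{C\log^{5.5}n}{\sqrt\Delta}.$$

Thus `graft` is consistent, uniformly over all topologies and weights, once $\Delta/\log^{11}n\to\infty$. This includes the whole range of degrees for which Fang and Rohe treat a fixed tree of blocks.

**Theorem 3.3.** *Let $1\le\Delta_0\le n/2$. For every estimator $\widetilde\Lambda$, there is a Bernoulli $\mathbb T$-Stochastic Graph on a star, with $\Delta_0/6\le\Delta\le\Delta_0$, for which*
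$$\frac{\mathbb E\|\widetilde\Lambda-\Lambda\|_1}{\|\Lambda\|_1}\ge\frac1{48\sqrt{\Delta_0}}.$$

Up to logarithms, estimating an unknown hierarchy is therefore no harder than estimating the node degrees.

**Remark 3.1.** The choice of loss matters. For squared error, Luo and Gao (2024) give low-degree evidence that efficient estimators cannot attain the minimax rate in blockmodels with many blocks. Theorems 3.2 and 3.3 show that, for hierarchies in $\ell_1$, any such gap is at most polylogarithmic.

## 4 Interpreting the fitted tree

> This section translates the $\ell_1$ guarantee into a guarantee on the topology. It then treats networks that may have no hierarchy at all.

### 4.1 Strong splits are recovered at every depth

Let $\Lambda\in\mathcal T_n$ have tree $\mathbb T$, with any multifurcations resolved arbitrarily. An internal edge $e$ of weight $w_e$ has two branches at each end. Call their leaf sets $B_1,B_2$ and $B_3,B_4$.

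**Definition 2.** The **strength** of $e$ is
$$\kappa_e=\min(1,|w_e|)\,\min_{s<t}\Lambda(B_s,B_t).$$
Draw $(I,J)\in(B_1\cup B_2)\times(B_3\cup B_4)$ with probability proportional to $\lambda_{IJ}$. The **error** of a tree $\widehat{\mathbb T}$ at $e$ is
$$\operatorname{err}(e)=\min_{\widehat S}\ \mathbb P\big(I\notin\widehat S\text{ or }J\in\widehat S\big),$$
where $\widehat S$ ranges over the sides of the splits of $\widehat{\mathbb T}$.

So $\operatorname{err}(e)$ is the expected share of the connections across $e$ that the best matching split gets wrong. Appendix D proves the following comparison.

**Theorem 4.1.** *Let $\Lambda,\widehat\Lambda\in\mathcal T_n$, with all $\lambda_{ij}\le n$. Then*
$$\max_e\kappa_e\operatorname{err}(e)^2\le9\|\widehat\Lambda-\Lambda\|_1,\qquad \sum_e\kappa_e\operatorname{err}(e)^2\le C\log n\,\big(\|\widehat\Lambda-\Lambda\|_1+1\big).$$

By Theorem 3.2, for $\Delta\ge1$, `graft` recovers with vanishing error any split with $\kappa_e\gg n\sqrt\Delta\log^{5.5}n$. The scale $n\sqrt\Delta$ cannot be lowered in general. For two equal blocks, each resolved in a balanced way, it corresponds to $|w_e|\asymp\Delta^{-1/2}$, the order of the reconstruction threshold (Mossel et al., 2015).

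The sum also controls small splits collectively. Consider a Poisson graph on the complete binary tree, with equal pendant weights and internal weights $\frac12\log2$. The edges on each level have equal strengths, with total of order $n\Delta/\log n$. On every level, the expected average of $\operatorname{err}(e)^2$ is therefore $O(\Delta^{-1/2}\log^{7.5}n)$.

### 4.2 A formal diagnosis of whether any tree fits

The next result makes no probabilistic assumption on the network. It is proved in Appendix C.

**Theorem 4.2.** *Let $A$ be any symmetric zero-diagonal matrix with entries in $[0,n]$. For every $P\in\mathcal T_n$, the output of `graft` satisfies*
$$\mathbb E\|\widehat\Lambda-P\|_1\le C\log^{6.5}n\,\big(\|A-P\|_\square+1\big).$$
*Consequently, if $\eta(A)=\inf_{P\in\mathcal T_n}\|A-P\|_\square$, the computable statistic $\widehat\eta=\gamma^*(A-\widehat\Lambda)$ satisfies*
$$\widehat\eta\ge\eta(A),\qquad \mathbb E\,\widehat\eta\le C\log^{6.5}n\,\big(\eta(A)+1\big).$$

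A small $\widehat\eta$ certifies that the fitted tree predicts the number of edges between every two sets of nodes. A large $\widehat\eta$ is evidence against all trees, because the algorithm is unlikely to have missed a much better one.

## 5 Discussion

The $\mathbb T$-Stochastic Graph model can be estimated in the generality in which it was defined. No condition on blocks, balance, depth, degree heterogeneity or eigengaps is needed, and the cost is polylogarithmic.

Three limitations remain. The running time is a high-degree polynomial, so `graft` is not a practical method for large networks. The fitted tree may have negative internal weights even when the true tree does not. Finally, we do not know whether $\Delta\to\infty$ alone suffices for uniform consistency.

## Appendix A. `PhaseSDP`: proof of Proposition 3.1

**Layers.** Take a balanced split $S|O$ from (P3). The blocks $S\times O$ and $O\times S$ form the first layer. By (P1), we can repeat this inside $S$ and inside $O$ to form the second layer, and so on. Set sizes shrink by a factor of at least $3/2$, so at most $L$ layers partition the ordered pairs $i\ne j$. Within a layer, the blocks have disjoint row sets and disjoint column sets. On each block, $P$ has rank one.

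**Discretization.** On a block, write $P_{ij}=u_iv_j$ with $\max u=\max v\le n^2$. Replace each $u_i$ by the smallest number $\exp(k/n^6)$, $k\in\mathbb Z$, that is at least $\max(u_i,n^{-4})$. Do the same for $v_j$. Each factor increases by at most $3n^{-4}$, so each product increases by at most $7n^{-2}$.

The resulting matrix $P'$ satisfies $\|P'-P\|_1\le7$. Its entries are $P'_{ij}=q_{k_{ij}}$ with $|k_{ij}|\le K$. On each block, $k_{ij}$ is a function of $i$ plus a function of $j$.

Set $F^t_{ij}=\chi_t(k_{ij})$ for $i\ne j$ and $F^t_{ii}=0$. On each block, $F^t$ is an outer product of two vectors with entries of modulus one. Giving each block its own coordinate shows that the part of $F^t$ in one layer has max norm at most one. Hence $\gamma(F^t)\le L$. The point masses $\mu^*_{ij}$ at $k_{ij}$ are therefore feasible, and
$$\Phi(\mu^*)=\sum_t\gamma^*\big((A-P')\circ F^t\big)/|t|.$$

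**Fourier inversion.** Regard the sign function on $\{-2K,\dots,2K\}$ as a function on the cyclic group of order $4K+1$. It has mean zero, so
$$\operatorname{sgn}(k)=\sum_{1\le|t|\le2K}c_t\chi_t(k).$$
The quantity $(4K+1)c_t$ is a difference of two geometric sums. Each has modulus at most $1/|\sin(\pi t/(4K+1))|\le(4K+1)/(2|t|)$. Thus $|c_t|\le1/|t|$.

Let $\mu$ be the optimizer. Since $q_k$ is increasing, $|q_k-P'_{ij}|=(q_k-P'_{ij})\operatorname{sgn}(k-k_{ij})$. Writing $q_k-P'_{ij}=(q_k-A_{ij})+(A_{ij}-P'_{ij})$ gives
$$\sum_{i\ne j}\sum_k\mu_{ij}(k)|q_k-P'_{ij}|=\sum_tc_t\sum_{i\ne j}\Big(R^t_{ij}\overline{F^t_{ij}}+(A-P')_{ij}\overline{F^t_{ij}}\,Y^t_{ij}\Big).$$
We bound the first term using $\gamma(\overline{F^t})\le L$ and the second using $\gamma(Y^t)\le L$. Since $A-P'$ is real, the right side is at most
$$L\Phi(\mu)+L\Phi(\mu^*)\le2L\Phi(\mu^*).$$

Because $P$ is symmetric, the triangle inequality gives $\|M-P\|_1\le2L\Phi(\mu^*)+7$. By (2), replacing $P'$ by $P$ in $\Phi(\mu^*)$ costs at most $7\sum_t1/|t|\le C\log n$. ∎

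## Appendix B. `SplitFit`: proofs of Lemma 3.1 and Theorem 3.1

### B.1 Finding a split

The first lemma is a column-selection argument of the kind used in $\ell_1$ low-rank approximation (Chierichetti et al., 2017). For $j\in O$, put
$$D(j)=\|N_{S,O}-x^jy^T\|_1.$$

**Lemma B.1.** *For every partition $X=S\sqcup O$ into nonempty sets:*

*(a) $\sum_{j\in O}(y_j/f)D(j)\le4\delta(S)$.*

*(b) If $a$ is drawn from $x^j$ and $\widetilde y_k=N_{ak}/x^j_a$ for $k\in O$, then $\mathbb E\widetilde y=y$ and $\mathbb E\|\widetilde y-y\|_1=D(j)$.*

*(c) Some $p\in S$ and $q\in O$ satisfy $\sum_{i\in S,j\in O}|N_{ij}-N_{iq}N_{pj}/N_{pq}|\le8\delta(S)$.*

*Proof.* (a) Let $u,v$ attain $\delta(S)$, with $u$ a probability vector, and let $\delta_j=\|N_{S,j}-v_ju\|_1$. Then $|y_j-v_j|\le\delta_j$, so $y_j\|x^j-u\|_1\le2\delta_j$. It follows that
$$D(j)=\sum_ky_k\|x^k-x^j\|_1\le2\delta(S)+f\|x^j-u\|_1.$$
Averaging with weights $y_j/f$ gives (a).

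(b) We have $\mathbb E\widetilde y_k=\sum_aN_{ak}=y_k$ and $\mathbb E|\widetilde y_k-y_k|=\sum_a|N_{ak}-x^j_ay_k|$.

(c) By (a), some $q$ has $D(q)\le4\delta(S)$. By (b) with $j=q$, some value $p$ of $a$ has $\|\widetilde y-y\|_1\le D(q)$. Then $\|N_{S,O}-x^q\widetilde y^T\|_1\le2D(q)$, and $x^q_i\widetilde y_j=N_{iq}N_{pj}/N_{pq}$. ∎

We use the following published algorithm.

**Theorem B.1** (Agarwal et al., 2005; see also Lau et al., 2024). *Given a directed graph on at most $n$ vertices with nonnegative arc capacities, a randomized polynomial-time algorithm finds a nonempty proper vertex set $Z$ for which*
$$\operatorname{cap}(Z\to Z^c)/\min(|Z|,|Z^c|)$$
*is within a factor $\alpha=C\sqrt{\log n}$ of its minimum.*

The output can be checked against the value of the relaxation that the algorithm rounds. We repeat the algorithm until the guarantee holds.

*Proof of Lemma 3.1.* Let $m=|X|$. If $m<24$, minimize the sum in Lemma B.1(c) exhaustively over $p$, $q$ and partitions with both sides of size at least $m/3$. Now assume $m\ge24$.

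For each ordered pair $p\ne q$, form a directed graph on $X$. The arc $i\to j$ has capacity $|N_{ij}-N_{iq}N_{pj}/N_{pq}|$ if $i\ne q$ and $j\ne p$, and infinite capacity otherwise. Any number exceeding $6\alpha$ times the sum of the finite capacities serves as infinity. A cut $S\to O$ is finite exactly when $p\in S$ and $q\in O$, and its capacity is then at least $\delta(S)$. By Lemma B.1(c), for some pair $(p,q)$ there is a cut with both sides of size at least $m/3$ and capacity $c^*\le8\delta^*(N)$. Consider this pair.

Start with $X'=X$. While $|X'|>5m/6$, apply Theorem B.1 to the graph induced on $X'$ and remove the smaller side $Z$ of the resulting cut. The good cut retains at least $m/6$ vertices on each side in $X'$. Hence either the arcs from $Z$ to $X'\setminus Z$, or those from $X'\setminus Z$ to $Z$, have capacity at most $6\alpha c^*|Z|/m$. Mark the arcs of the cut that was found, and add $Z$ to $Z_{\rm out}$ or $Z_{\rm in}$ accordingly.

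At the end, at least $m/6$ vertices have been removed and at least $5m/12$ remain. The marked arcs have total capacity at most $6\alpha c^*$. Every arc leaving $Z_{\rm out}$, and every arc entering $Z_{\rm in}$, was marked when the first of its endpoints was removed. The larger of these two sets therefore gives a cut with both sides of size at least $m/12$ and capacity at most $48\alpha\delta^*(N)$.

Run this procedure for all pairs $(p,q)$ and keep the cut of least capacity. The size bounds hold for every pair. ∎

### B.2 The cost of one call

By (P1), (P2) and (P4), every call returns a matrix in $\mathcal T(X)$. Steps 1 and 6 ensure that $Q(X,b)=N(X,b)$.

**Lemma B.2.** *Conditionally on the input of a call with $|X|\ge4$ and on its partition,*
$$\mathbb E\|Q-N\|_1\le\mathbb E\|Q^1-N^1\|_1+\mathbb E\|Q^2-N^2\|_1+48\,\delta(S).$$

*Proof.* Let $u=Q^1_{S,b'}/f$. For $j\in O$, let $v_j=Q^2_{aj}$ and $\widetilde y_j=N^2_{aj}$. We have $N^1_{S,b'}=fx^{b'}$, and the first recursive call preserves the sum of this column. So $u$ is a probability vector.

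Before the final rescaling, the cross block of $Q$ is $uv^T$, and
$$\begin{aligned}\|uv^T-N_{S,O}\|_1&\le\|u(v-y)^T\|_1+\|(u-x^{b'})y^T\|_1+D(b')\\ &\le\|v-\widetilde y\|_1+\|\widetilde y-y\|_1+\|Q^1_{S,b'}-N^1_{S,b'}\|_1+D(b').\end{aligned}$$
At this point column $b$ of $Q$ has the same sum as column $b$ of $Q^2$, and hence of $N^2$. That sum is $N(X,b)-y_b+\widetilde y_b$. The rescaling therefore changes $Q$ by $2|\widetilde y_b-y_b|$ in $\ell_1$. Adding the two diagonal blocks and both cross blocks gives
$$\|Q-N\|_1\le\|Q^1-N^1\|_1+\|Q^2-N^2\|_1+2D(b')+4\|\widetilde y-y\|_1.$$

In both cases of step 3, $\mathbb P(b'=j)\le2y_j/f$. So $\mathbb ED(b')\le8\delta(S)$ by Lemma B.1(a). For a heavy root, that lemma also gives $D(b)\le8\delta(S)$. Lemma B.1(b) now shows that $\mathbb E\|\widetilde y-y\|_1\le8\delta(S)$ in both cases. ∎

### B.3 Two potentials that control the best split

Fix $P\in\mathcal T_n$, and let $\rho_{ij}=|M_{ij}-P_{ij}|/M_{ij}$. The input of every call has the form $N_{ij}=s_is_jM_{ij}$. The matrix $P^s_{ij}=s_is_jP_{ij}$ lies in $\mathcal T(X)$, and
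$$|N_{ij}-P^s_{ij}|=\rho_{ij}N_{ij}.$$
For a call $(X,b,N)$, put $W=X\setminus\{b\}$ and $r_j=N(W,j)$ for $j\in X$. Define
$$U=\sum_{i,j\in W,\ i\ne j}\rho_{ij}N_{ij}\Big(1+\log\frac{r_j}{N_{ij}}\Big),\qquad V=\sum_{i\in W}\rho_{ib}N_{ib}\log\frac{r_b}{N_{ib}}.$$
All terms are nonnegative, and $U\ge\|(N-P^s)_{W,W}\|_1$. The potential $V$ gives little weight to an entry that dominates the root column. The next lemma shows that this is harmless.

**Lemma B.3.** *If $|X|\ge4$, then $\delta^*(N)\le U+4V$.*

*Proof.* Write $z_i=N_{ib}$, $\pi_i=P^s_{ib}$ and $r=r_b$, so that $V=\sum_i|z_i-\pi_i|\log(r/z_i)$. Let $z_h$ be the largest $z_i$. Then
$$\log(r/z_i)\ge\tfrac12\quad(i\ne h),\qquad \log(r/z_h)\ge(r-z_h)/r. \tag{3}$$

*Case 1: $z_h\le r/2$.* Here $\|z-\pi\|_1\le2V$. A balanced split of $P^s$ gives the claim by (P3).

*Case 2: $z_h>r/2$ and $\pi_h\ge z_h/2$.* Let $c=z_h/\pi_h$. Then $c\le2$ and $|1-c|\le4|z_h-\pi_h|/r$. By (3),
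$$\|z-c\pi\|_1\le|1-c|(r-z_h)+c\sum_{i\ne h}|z_i-\pi_i|\le4V.$$
Multiply row and column $b$ of $P^s$ by $c$, and take a balanced split of the result.

*Case 3: $z_h>r/2$ and $\pi_h<z_h/2$.* Now $|z_h-\pi_h|>r/4$, so (3) gives $r-z_h\le4V$. Take the tree of $P^s_{W,W}$ and attach $b$ to the pendant edge of $h$. Let $S|O$ be a balanced split of this tree, with $b\in O$. Both sides have at least two leaves, so $h\in O$. The block $P^s_{S,O\setminus\{b\}}$ has rank one. Extending it by a zero column for $b$ shows that $\delta(S)\le U+(r-z_h)$. ∎

### B.4 How the potentials pass to the recursive calls

**Lemma B.4.** *Let $U_1,V_1$ and $U_2,V_2$ be the potentials of the two recursive calls. Conditionally on the input and the partition,*
$$\mathbb E(U_1+U_2)\le U,\qquad \mathbb E(V_1+V_2)\le V+2U.$$

*Proof.* First condition also on $b'$, so that $x$ is fixed. The non-root leaves of the first call are $S$. Those of the second are $(O\setminus\{b\})\cup\{a\}$. In the second call, the column sum of $j\in O$ becomes
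$$r'_j=r_j-y_j+N_{aj}/x_a,\qquad\text{with }\mathbb Er'_j=r_j.$$
We follow each term $(i,j)$ of $U$ into $U_1+U_2$, and each term $(i,b)$ of $V$ into $V_2$.

- If $i,j\in S$, the term appears only in $U_1$. Its entry is unchanged and its column sum is no larger.
- If $i\in O\setminus\{b\}$ and $j\in O$, the term appears in the second call with the same entry. Jensen's inequality gives $\mathbb E\log r'_j\le\log r_j$.
- If $i\in O\setminus\{b\}$ and $j\in S$, the term appears in the second call with probability $x_j$. Its entry is then divided by $x_j$. The ratio in its logarithm is $N(O\setminus\{b\},j)/N_{ij}\le r_j/N_{ij}$.
- If $i\in S$ and $j\in O$, the term appears in the second call with probability $x_i$. Its entry is then divided by $x_i$. The ratio in its logarithm is
$$1+x_i(r_j-y_j)/N_{ij}\le r_j/N_{ij}. \tag{4}$$

No term increases in expectation, so $\mathbb E(U_1+U_2)\le U$ and $\mathbb EV_2\le V$.

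It remains to account for $V_1$. For $j\in O$, let
$$G_j=\sum_{i\in S}\rho_{ij}N_{ij}\log(y_j/N_{ij}).$$
Then $V_1=(f/y_{b'})G_{b'}$. Also $\sum_{j\ne b}G_j\le U$, because $y_j\le r_j$.

For a light root, $\mathbb EV_1=\frac f{f-y_b}\sum_{j\ne b}G_j\le2U$, which proves the claim.

For a heavy root, $\mathbb EV_1=\sum_{j\in O}G_j\le U+G_b$. In this case $x_i=N_{ib}/y_b$. So $r'_b=r_b$, and for $j=b$ the left side of (4) equals $r_b/y_b$. The chain rule
$$\log\frac{r_b}{N_{ib}}=\log\frac{r_b}{y_b}+\log\frac{y_b}{N_{ib}}$$
then gives $\mathbb EV_2=V-G_b$. Hence $\mathbb E(V_1+V_2)\le V+U$. ∎

### B.5 Proof of Theorem 3.1

A call on $m$ leaves makes two calls, each on at least $3$ and at most $\min(m-1,\frac{11}{12}m+1)$ leaves. Their sizes sum to $m+2$. So the recursion has depth $H\le C\log n$ and fewer than $2n$ calls.

Let $U^{(\ell)}$ and $V^{(\ell)}$ be the sums of the potentials over all calls at depth $\ell$. At the first call,
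$$U^{(0)}+V^{(0)}\le\big(1+\log(n\Gamma)\big)\|M-P\|_1.$$
Lemma B.4 gives $\mathbb EU^{(\ell)}\le U^{(0)}$ and $\mathbb EV^{(\ell)}\le V^{(0)}+2\ell U^{(0)}$. Calls on three leaves have no error. Lemmas B.2, 3.1 and B.3 therefore give
$$\mathbb E\|Q-M\|_1\le C\sqrt{\log n}\sum_{\ell<H}\mathbb E\big(U^{(\ell)}+4V^{(\ell)}\big)\le C\sqrt{\log n}\,H^2\log(n\Gamma)\,\|M-P\|_1.$$
The algorithm does not depend on $P$, so we may take the infimum over $P$. ∎

## Appendix C. Guarantees of `graft`

The output of `PhaseSDP` has $\Gamma\le n^{18}$. Theorem 3.1 and the triangle inequality give, for every $P\in\mathcal T_n$,
$$\mathbb E\big(\|\widehat\Lambda-P\|_1\mid A\big)\le C\log^{3.5}n\,\|M-P\|_1. \tag{5}$$

### C.1 Proof of Theorem 3.2

The following noise bound is standard (see Gittens and Tropp, 2009).

**Lemma C.1.** *Under Assumption 1, every fixed matrix $F$ with $|F_{ij}|\le1$ satisfies $\mathbb E\|(A-\Lambda)\circ F\|_\square\le12n\sqrt\Delta$.*

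*Proof.* Separate the real and imaginary parts and the upper and lower triangles. This gives four real matrices $Z$, each with independent centered entries of variance at most $\lambda_{ij}$. Let $Z_i$ be the rows of one of them, and let $d_i=\sum_j\lambda_{ij}$. Then
$$\|Z\|_\square\le\max_{g\in\{0,1\}^n}\sum_i|\langle Z_i,g\rangle|,\qquad \mathbb E|\langle Z_i,g\rangle|\le\sqrt{d_i}.$$
Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle give
$$\begin{aligned}\mathbb E\|Z\|_\square&\le\sum_i\sqrt{d_i}+2\,\mathbb E\max_g\sum_i\varepsilon_i\langle Z_i,g\rangle\\&\le\sum_i\sqrt{d_i}+2\sum_j\mathbb E\Big|\sum_i\varepsilon_iZ_{ij}\Big|\le3\sum_i\sqrt{d_i}.\end{aligned}$$
By Cauchy–Schwarz, $\sum_i\sqrt{d_i}\le n\sqrt\Delta$. ∎

Choose $P\in\mathcal T_n$ within one of the infimum in Theorem 3.2. That infimum is at most $\|\Lambda\|_1\le n^3$, so the entries of $P$ are at most $2n^3+1\le n^4$. The matrices $F^t$ of Proposition 3.1 do not depend on $A$. By (2) and Lemma C.1,
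$$\mathbb E\,\gamma^*\big((A-P)\circ F^t\big)\le\|\Lambda-P\|_1+Cn\sqrt\Delta.$$
Since $L\sum_t1/|t|\le C\log^2n$, Proposition 3.1 yields
$$\mathbb E\|M-P\|_1\le C\log^2n\,\big(\|\Lambda-P\|_1+n\sqrt\Delta+1\big).$$
Apply (5) and the triangle inequality. ∎

### C.2 Proof of Theorem 3.3

We use Assouad's method. Let $h=\lfloor n/2\rfloor$ and $\beta=1/(2\sqrt{\Delta_0})$. For $\sigma\in\{0,1\}^h$, put $\theta_i=1-\beta\sigma_i$ for $i\le h$ and $\theta_i=1$ for $i>h$. The matrix $\lambda_{ij}=\Delta_0\theta_i\theta_j/n$ comes from a star. Its entries are at most $1/2$, and its average degree lies in $[\Delta_0/6,\Delta_0]$.

Take two vectors $\sigma$ that differ only in coordinate $i$. Bounding the Kullback–Leibler divergence of each edge by its $\chi^2$ divergence gives a total of at most $2\beta^2\Delta_0=1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation.

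The two vectors $(\lambda_{ij})_{j>h}$ differ by at least $\sqrt{\Delta_0}/4$ in $\ell_1$. Any estimator therefore has average risk at least $\sqrt{\Delta_0}/16$ on these entries. Summing over $i$ and averaging over $\sigma$ gives a risk of at least $n\sqrt{\Delta_0}/48$ for some $\sigma$. Finally, $\|\Lambda\|_1\le n\Delta_0$. ∎

### C.3 Proof of Theorem 4.2

Suppose first that $P$ has entries at most $n^4$. By (2),
$$\gamma^*\big((A-P)\circ F^t\big)\le CL\|A-P\|_\square.$$
Proposition 3.1 gives $\|M-P\|_1\le C\log^3n\,(\|A-P\|_\square+1)$, and (5) proves the first claim.

If $P$ has a larger entry, then $\|A-P\|_\square\ge\|P\|_1-\|A\|_1\ge\|P\|_1/2\ge\|A\|_1$. Apply the previous case to the model with all off-diagonal entries equal to $n^{-2}$. This gives $\mathbb E\|\widehat\Lambda\|_1\le C\log^{6.5}n\,(\|A\|_1+1)$, and the claim follows from the triangle inequality.

Since $\widehat\Lambda\in\mathcal T_n$, (2) gives $\widehat\eta\ge\eta(A)$. It also gives $\widehat\eta\le C\|A-P\|_\square+\|P-\widehat\Lambda\|_1$ for every $P$. Take expectations and then the infimum over $P$. ∎

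## Appendix D. Recovery of splits: proof of Theorem 4.1

Fix an internal edge $e$ of $\mathbb T$. Let $\nu_s$ be the distribution on $B_s$ proportional to $\exp(-d(i,o))$, where $o$ is either endpoint of $e$. For $i\in B_s$ and $j\in B_t$ with $s\ne t$,
$$\nu_s(i)\nu_t(j)=\lambda_{ij}/\Lambda(B_s,B_t). \tag{6}$$
Draw $I_s\sim\nu_s$ independently for $s=1,\dots,4$. Let $p_e$ be the probability that the paths from $I_1$ to $I_2$ and from $I_3$ to $I_4$ share a node in $\widehat{\mathbb T}$.

**Step 1: $\operatorname{err}(e)^2\le9p_e$.** We may assume that $\epsilon=\sqrt{p_e}\le1/3$. Let $v$ be an internal node of $\widehat{\mathbb T}$. The two paths are independent, so one of them, say the first, contains $v$ with probability at most $\epsilon$. Then $\sum_B\nu_1(B)\nu_2(B)\ge1-\epsilon$, where $B$ ranges over the branches at $v$. Hence some branch has $\nu_1$-mass at least $1-\epsilon$, and some branch has $\nu_2$-mass at least $1-\epsilon$. These are the same branch, because $(1-\epsilon)^2>\epsilon$.

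So every internal node has a branch that holds mass at least $1-\epsilon$ under both $\nu_1$ and $\nu_2$, or under both $\nu_3$ and $\nu_4$. The same is true at a leaf, since the four supports are disjoint. Let each node select the edge leading into such a branch.

A tree has more nodes than edges, so some edge is selected by both of its endpoints. Its two sides are disjoint and $1-\epsilon>1/2$. Therefore one side is the branch for $\nu_1,\nu_2$ and the other is the branch for $\nu_3,\nu_4$. In Definition 2, the law of $I$ is a mixture of $\nu_1$ and $\nu_2$, and the law of $J$ is a mixture of $\nu_3$ and $\nu_4$. Hence $\operatorname{err}(e)\le2\epsilon$.

**Step 2: one edge.** Let $\tau_{ij}=\min\big(1,|\log(\widehat\lambda_{ij}/\lambda_{ij})|\big)$, so that $\lambda_{ij}\tau_{ij}\le2|\widehat\lambda_{ij}-\lambda_{ij}|$. In $\mathbb T$,
$$d(I_1,I_3)+d(I_2,I_4)=d(I_1,I_4)+d(I_2,I_3)=d(I_1,I_2)+d(I_3,I_4)+2w_e.$$
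If the two paths meet in $\widehat{\mathbb T}$, then $\widehat d(I_1,I_2)+\widehat d(I_3,I_4)$ equals one of the other two sums for $\widehat d$. On this event, $\sum_{s<t}\tau_{I_sI_t}\ge\min(1,|w_e|)$.

Write $m_e=\min_{s<t}\Lambda(B_s,B_t)$. Taking expectations and using (6),
$$\kappa_ep_e\le\sum_{s<t}\frac{m_e}{\Lambda(B_s,B_t)}\sum_{i\in B_s,\,j\in B_t}\lambda_{ij}\tau_{ij}. \tag{7}$$
The right side is at most $2\sum_{i<j}|\widehat\lambda_{ij}-\lambda_{ij}|=\|\widehat\Lambda-\Lambda\|_1$. With Step 1, this proves the first inequality.

**Step 3: all edges.** Fix a pair $i,j$ and consider its total coefficient when (7) is summed over $e$. For an internal node $v$ on the path from $i$ to $j$ in $\mathbb T$, let $J_v$ be the branch containing $j$, and let $J'_v$ be the branch containing neither leaf. Put $z_v=\Lambda(i,J'_v)/\Lambda(i,J_v)$. The product over the path telescopes:
$$\prod_v(1+z_v)=\frac{\sum_k\lambda_{ik}}{\lambda_{ij}}\le\frac{n^2}{\lambda_{ij}}.$$

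Suppose the pair appears in (7) for $e$, with $i\in B_s$ and $j\in B_t$, $s\ne t$. Let $v$ be the last endpoint of $e$ on the path from $i$ to $j$. Then $J_v=B_t$, and $J'_v$ contains a third branch of $e$. By the rank-one property in (P3),
$$\frac{m_e}{\Lambda(B_s,B_t)}\le\min\Big(1,\frac{\Lambda(B_s,J'_v)}{\Lambda(B_s,J_v)}\Big)=\min(1,z_v)\le\log_2(1+z_v).$$
Each $v$ is an endpoint of three edges, so
$$\sum_e\kappa_ep_e\le3\sum_{i<j}\lambda_{ij}\tau_{ij}\log_2(n^2/\lambda_{ij}).$$

Pairs with $\lambda_{ij}\ge n^{-2}$ contribute at most $C\log n\,\|\widehat\Lambda-\Lambda\|_1$ in total. Each remaining pair contributes at most $Cn^{-2}\log n$, because $\tau_{ij}\le1$ and $\lambda\log(n^2/\lambda)$ is increasing on $(0,n^{-2}]$. Together with Step 1, this proves the second inequality. ∎
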